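# Sharp Error Laws for Block Formats under Exact Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block formats store a group of numbers as short integers with one shared scale, and they are widely used for matrix multiplication in neural networks. The known bounds on their inner product error replace rounding by independent noise. We analyze the actual round-to-nearest operation. Uniformly in the block size $n$, the precisions and the scale format, we show that the error is a normal variable multiplied by an explicit function of the two block scales, up to a small remainder. This determines the variance within a factor $1+O(\ln n/n)$, and the sharp tail exponent at all probability levels $e^{-o(n)}$. For normal data, we lower the constant $1/8$ in the bounds of Soloveychik, Lyubomirsky, Wang and Bhoja to the optimal $1/12$. We double their tail exponent in the central range and show that their sub-Gaussian bound fails further out. We also find the order of every moment and a closed asymptotic formula for the optimal block size.

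## I. Introduction

Matrix products account for much of the cost of running a large neural network, and shorter number formats are a direct way to reduce that cost. Block Floating Point (BFP), which goes back to digital filtering [1], attaches one power-of-two scale to a block of integer mantissas. Scaled BFP (SBFP), also called absmax quantization, keeps the scale in full precision. A designer choosing between them needs to know both the typical error of an inner product and the chance of a much larger one.

Soloveychik, Lyubomirsky, Wang and Bhoja [2] studied these questions for independent normal blocks with $p$-bit mantissas. Assuming uniformly distributed rounding errors and $1\ll\ln n\ll 2^p$, they gave upper bounds on the variance and stated a sub-Gaussian tail bound. They then selected the block size numerically.

Ordentlich and Polyanskiy [3] obtained the leading term of the SBFP variance, formula (5) below, from an independent uniform noise model. They present this model as a heuristic that becomes exact under subtractive dithering. Sao et al. [4] proved a second moment identity for independent centered errors and a concentration bound for dithered quantizers, and they examined round-to-nearest empirically. Without a noise model, Kuzmin et al. [5] computed product errors on a fixed grid. Fasoli et al. [6] expressed the mean squared error of a single block entry as an integral and evaluated it numerically. We know of no earlier result giving the tails of the inner product error under deterministic rounding with data-dependent scales.

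We make three contributions, none of which uses a noise model.

1. We approximate the error by a normal scale mixture, uniformly in all format parameters (Proposition 3). This is our main result. It covers every symmetric sub-Gaussian population with a bounded density, and gives two-sided estimates of the variance and the tails (Proposition 4).
2. We replace the bounds of [2] by sharp ones. These are closed-form asymptotics for SBFP and BFP (Propositions 1 and 2), an explicit variance bound for every block size (Proposition 5), and matching bounds on all moments (Proposition 6).
3. We solve the block size selection problem of [2] asymptotically (Proposition 7).

Sections II and III describe the formats and the model. Section IV states the asymptotic laws, and Section V the finite-dimensional results behind them. Section VI treats the block size and Section VII gives numerical examples. The proofs are collected in the Appendix.

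## II. Block Quantization

Let $p\ge2$ be the precision and $\alpha=2^{p-1}-1$. Write $\mathcal I[\cdot]$ for rounding to the nearest integer, with ties broken symmetrically about zero. For $s>0$ put $Q_s(x)=s\,\mathcal I[x/s]$ and $e_s(x)=x-Q_s(x)$. Since zero is a grid point,

$$|e_s(x)|\le\min(|x|,s/2),\qquad 0\le Q_s(x)/x\le2. \tag{1}$$

**Definition 1 (Scale Rule).** A scale rule is a nondecreasing function $r$ on $(0,\infty)$ with $y/\alpha\le r(y)\le 2y/\alpha$. A block $X_1,\dots,X_n$ with $Y=\max_i|X_i|$ receives the scale $S=r(Y)$ and is stored as $Q_S(X_1),\dots,Q_S(X_n)$.

### A. SBFP Quantization

SBFP is the rule $r(y)=y/\alpha$. It stores the largest entry without error.

### B. BFP Quantization

We measure data in units of their standard deviation $\sigma$, so inner product errors are in units of $\sigma^2$. BFP is then the rule

$$r(y)=\sigma^{-1}2^{\lceil\log_2(\sigma y/\alpha)\rceil}.$$

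We call the numbers $2^k\alpha/\sigma$, $k\in\mathbb Z$, *breakpoints*. Thus $\alpha r(y)$ is the smallest breakpoint not less than $y$.

## III. Statistical Model

Let $X^{(1)},X^{(2)}\in\mathbb R^n$ be independent blocks whose entries are independent copies of a symmetric variable $\xi$ of unit variance. Block $j$ has its own precision $p_j$, parameter $\alpha_j$, rule $r_j$, maximum $Y_j$ and scale $S_j=r_j(Y_j)$. From now on $\alpha=\min(\alpha_1,\alpha_2)$. Put

$$D(x_1,x_2;s_1,s_2)=x_1x_2-Q_{s_1}(x_1)Q_{s_2}(x_2).$$

The inner product error is

$$\Delta E=\sum_{i=1}^nD_i,\qquad D_i=D\big(X_i^{(1)},X_i^{(2)};S_1,S_2\big).$$

As in [2], it is written $\Delta E_s$ for SBFP and $\Delta E_b$ for BFP.

**Definition 2 (Regular Population).** The population is $K$-regular if $\xi$ has a density bounded by $K$ and $\mathbb E e^{\xi^2/K^2}\le2$.

The normal population is $2$-regular. The positive constants $c,C$ below depend only on $K$ and may change from line to line. We write $\bar F(y)=\mathbb P[|\xi|>y]$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Euler's constant is $\gamma$.

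With independent copies $\xi_1,\xi_2$ of $\xi$, define

$$V(s_1,s_2)=\mathbb E\,D(\xi_1,\xi_2;s_1,s_2)^2,\qquad \mathcal V=V(S_1,S_2).$$

The function $V$ can be computed by classical means. Compare [5] for the first part of the next lemma and [7] for the second.

**Lemma 1.** Let $(\xi_j,\hat\xi_j)$, $j=1,2$, be independent square integrable pairs with $\mathbb E\xi_j^2=1$. Put $d_j=\mathbb E(\xi_j-\hat\xi_j)^2$ and $a_j=\mathbb E[\hat\xi_j(\hat\xi_j-\xi_j)]$. Then

$$\mathbb E(\xi_1\xi_2-\hat\xi_1\hat\xi_2)^2=d_1+d_2-d_1d_2+2a_1a_2. \tag{2}$$

If $\xi$ is normal and $\hat\xi=Q_s(\xi)$, then

$$d=\frac{s^2}{12}+\frac{s^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}e^{-2\pi^2k^2/s^2},\qquad a=d+2\sum_{k\ge1}(-1)^ke^{-2\pi^2k^2/s^2}. \tag{3}$$

In particular, for the normal population $d\le s^2/12$ and

$$\Big|V(s_1,s_2)-\frac{s_1^2+s_2^2}{12}\Big|\le C(s_1^2+s_2^2)^2. \tag{4}$$

*Proof.* We have $\mathbb E\xi_j\hat\xi_j=1-d_j+a_j$ and $\mathbb E\hat\xi_j^2=1-d_j+2a_j$. Expanding the square gives (2). For (3), integrate the Fourier series

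$$e_s(x)^2=\frac{s^2}{12}+\frac{s^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos\frac{2\pi kx}s,\qquad e_s(x)=\frac s\pi\sum_{k\ge1}\frac{(-1)^{k+1}}k\sin\frac{2\pi kx}s$$

against $\phi(x)$ and $x\phi(x)$, respectively, and use $a=d-\mathbb E[\xi e_s(\xi)]$. The series in (3) alternate with decreasing terms. Hence $0\le s^2/12-d\le Cs^4$ and $|a|\le Cs^2$, which gives (4). ∎

## IV. Asymptotic Bounds

In this section the population is normal, $n\to\infty$, and all other parameters may depend on $n$.

### A. SBFP Quantization

**Proposition 1 (Asymptotic SBFP Law).** If $\ln n=o(\alpha^2)$, then

$$\operatorname{var}[\Delta E_s]\sim\frac{n\ln n}6\big(\alpha_1^{-2}+\alpha_2^{-2}\big). \tag{5}$$

Define $x_*>0$ by $x_*^2=2\alpha^2(\alpha_1^{-2}+\alpha_2^{-2})\ln n$, and put

$$H(x)=\begin{cases}x^2/2,&0\le x\le x_*,\\ x_*x-x_*^2/2,&x>x_*.\end{cases}$$

If in addition $x\to\infty$ and $H(x)=o(\min(n,\alpha^2))$, then

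$$-\ln\mathbb P\Big[|\Delta E_s|\ge x\sqrt{\operatorname{var}[\Delta E_s]}\Big]\sim H(x). \tag{6}$$

*Proof.* See Appendix C.

### B. BFP Quantization

**Proposition 2 (Asymptotic BFP Law).** Let $p_1=p_2$ and $\ln n=o(\alpha^2)$. Let $\tau$ be the breakpoint in $[\sqrt{\ln n},2\sqrt{\ln n})$, and put $\lambda=n\bar F(\tau)$. Then

$$\operatorname{var}[\Delta E_b]\sim\frac{n\tau^2}{6\alpha^2}\big(4-3e^{-\lambda}\big). \tag{7}$$

For a breakpoint $\theta$ let $J(\theta)=\max\{0,-\ln(n\bar F(\theta/2))\}$, and put

$$I_b(t)=\inf_{\theta_1,\theta_2}\Big\{J(\theta_1)+J(\theta_2)+\frac{6\alpha^2t^2}{n(\theta_1^2+\theta_2^2)}\Big\},\qquad t>0,$$

where $\theta_1,\theta_2$ range over the breakpoints. If $I_b(t)\to\infty$ and $I_b(t)=o(\min(n,\alpha^2))$, then

$$-\ln\mathbb P[|\Delta E_b|\ge t]\sim I_b(t). \tag{8}$$

*Proof.* See Appendix C.

Let us compare these laws with Propositions 1 and 2 of [2]. The variance (5) is asymptotically $2/3$ of the bound given there, and it confirms the prediction of [3] for true rounding. Formula (7) remains valid inside the transitions where the BFP bound of [2] jumps.

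At $x$ standard deviations, the tail bound stated in [2] is $2e^{-x^2/4}$. By (6), the true SBFP exponent is twice as large up to $x_*$, which equals $2\sqrt{\ln n}$ for equal precisions. Beyond $x_*$ the exponent grows only linearly. Consequently the bound of [2] fails for large $n$ at $x=bx_*$, for any fixed $b>2+\sqrt2$. The reason is that the argument in [2] replaces the block maxima by their means, whereas errors this large come from atypically large maxima.

## V. High-dimensional Bounds

The results of this section hold for all precisions and all scale rules. No relation between $n$ and the precisions is required.

**Proposition 3 (Normal Mixture Approximation).** Let the population be $K$-regular and $n\ge3$. There is a standard normal variable $G$, independent of $(Y_1,Y_2)$, such that

$$\Delta E=\sqrt{\mathcal V}\,\big(\sqrt n\,G+R\big),\qquad \mathbb P\big[|R|\ge C(\ln n+u)\big]\le e^{-u}\quad\text{for all }u\ge0. \tag{9}$$

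*Proof.* See Appendix B.

The tail of the leading term in (9) is

$$\Psi(t)=\mathbb E\Big[2\bar\Phi\big(t/\sqrt{n\mathcal V}\big)\Big].$$

Like the finite-dimensional bounds of [2], both $\Psi(t)$ and $\mathbb E\mathcal V$ are double integrals over the block maxima.

**Proposition 4 (Sharp Variance and Tails).** Under the assumptions of Proposition 3,

$$\Big|\frac{\operatorname{var}[\Delta E]}{n\,\mathbb E\mathcal V}-1\Big|\le C\frac{\ln n}n. \tag{10}$$

If $t\ge0$ and $u=-\ln\Psi(t)$ satisfies $u+\ln n\le cn$, then

$$\Big|\ln\frac{\mathbb P[|\Delta E|\ge t]}{\Psi(t)}\Big|\le C\frac{(u+\ln n)^{3/2}}{\sqrt n}. \tag{11}$$

*Proof.* See Appendix B.

Thus the two tail probabilities are asymptotically equal when $u=o(n^{1/3})$. Their logarithms are asymptotically equal when $1\le u=o(n)$.

The next bound has explicit constants and allows heavy tails. A *normal scale mixture* is a standard normal variable multiplied by an independent positive one. The Laplace and Student laws are examples.

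**Proposition 5 (Explicit Variance Bound).** Let the population be a normal scale mixture of unit variance, let $n\ge2$, and put $\delta_j=\mathbb ES_j^2/12$. Then

$$\operatorname{var}[\Delta E]\le(n+3)(\delta_1+\delta_2)+\frac92n\Big(1+\frac{4\alpha_1}n\Big)\Big(1+\frac{4\alpha_2}n\Big)\delta_1\delta_2. \tag{12}$$

For SBFP, let $\tilde\delta_j\le\delta_j$ be the value of $\delta_j$ at block size $n-1$. Then

$$\operatorname{var}[\Delta E_s]\le n\Big(\tilde\delta_1+\tilde\delta_2+\frac92\tilde\delta_1\tilde\delta_2\Big). \tag{13}$$

For the normal population, $\tilde\delta_j\le\ln n/(6\alpha_j^2)$.

*Proof.* See Appendix B.

In this notation, Propositions 3 and 4 of [2] give the bound $\frac32n(\delta_1+\delta_2)$. For normal data, the product terms in (12) and (13) have relative size $O(\ln n/\max_j\alpha_j^2+\ln n/n^2)$. The factor $\frac32$ is therefore removed throughout the asymptotic range considered in [2].

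Finally, we determine the size of the error at every confidence level, including those beyond the range of (11).

**Proposition 6 (All Moments).** Let the population be normal, let $n\ge2$, and put

$$M(q)=\sqrt q\,\min\Big\{\frac{\sqrt{n(\ln n+q)}}\alpha,\ \sqrt{n+q}\Big\}.$$

For every $q\ge2$,

$$cM(q)\le\big(\mathbb E|\Delta E|^q\big)^{1/q}\le CM(q), \tag{14}$$

$$\mathbb P[|\Delta E|\ge CM(q)]\le e^{-q},\qquad \mathbb P[|\Delta E|\ge cM(q)]\ge e^{-Cq}. \tag{15}$$

*Proof.* See Appendix B.

When $\ln n\ll\alpha^2\ll n$, the tail has four phases. It is successively Gaussian, exponential, Gaussian and exponential, with changes at $q$ of order $\ln n$, $\alpha^2$ and $n$. Since $M(q)$ eventually grows linearly, $\Delta E$ is not sub-Gaussian for any $n\ge2$ or any choice of precisions.

## VI. Block Format Performance

### A. Optimal Block Size

The relative accuracy measure proposed in [2] is

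$$\rho(n)=\operatorname{var}[\Delta E_b]/\operatorname{var}[\Delta E_s],$$

computed for normal data. It oscillates as the typical block maximum passes successive breakpoints. We minimize it over one full oscillation.

**Proposition 7 (Optimal Block Size).** Let $p_1=p_2$ and let $\tau$ be a breakpoint. Suppose that the parameters vary so that $\tau\to\infty$ and $\tau^2=o(\alpha)$. Every minimizer $n_*$ of $\rho(n)$ over $1/\bar F(\tau/2)\le n\le1/\bar F(\tau)$ satisfies

$$n_*\sim\frac1{3\tau^2\bar\Phi(\tau)},\qquad \rho(n_*)=1+\frac{2\ln(3\tau^2/2)+2-2\gamma+o(1)}{\tau^2}. \tag{16}$$

*Proof.* See Appendix C.

On this range $\ln n$ is of order $\tau^2$, so the hypothesis is the condition $1\ll\ln n\ll2^p$ of [2].

### B. Tails at the Optimal Block Size

At $n=n_*$, a block crosses the next breakpoint with probability of order $1/\ln n$. Put $\ell=\ln\ln n$. Then $J(\tau)=0$, $J(2\tau)\sim\ell$, and $J(4\tau)$ is of order $\ln n$. By Proposition 2, if $x\to\infty$ and $x^2=O(\ell)$, the BFP tail exponent at $x$ standard deviations is asymptotic to

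$$\min\{x^2/2,\ \ell+x^2/5,\ 2\ell+x^2/8\}.$$

The block size that is best for the relative variance therefore has a very short Gaussian range. At this block size, the bound $2e^{-x^2/4}$ already fails for $x^2=17\ln\ln n$ and large $n$.

## VII. Numerical Examples

The numbers here are evaluations of the formulas above, not simulations. Take normal data with $p_1=p_2=4$ and $n=64$, the configuration recommended in [2].

For SBFP, $\tilde\delta_j\le0.0142$, so (13) is at most $0.69$ times the finite-dimensional bound of [2]. For BFP, $\delta_j\le 2\ln65/147<0.057$ for every $\sigma$, so (12) is at most $0.88$ times the corresponding bound.

For $\sigma=1$, the expression for $n_*$ in (16) is about $120$ at $p=4$, $\tau=3.5$, and about $590$ at $p=8$, $\tau=127/32$. These have the order of the block sizes reported in [2]. For such small $\tau$, the asymptotic formula should be read only as an order of magnitude.

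## VIII. Conclusions

The inner product error of a block format is close to a normal scale mixture governed by the two block maxima. This description holds for exact rounding at every precision. It yields the sharp variance, the sharp tail exponents and the asymptotically optimal block size. At probability levels $e^{-cn}$ and below, our results determine the error only up to constant factors. Correlated entries and floating point mantissas are not covered.

## Appendix

Throughout, $L=\ln n$, $\|\cdot\|_q$ is the $L^q$ norm, and $|\cdot|$ is the Euclidean norm.

### A. Auxiliary Results

For a $K$-regular population, $\mathbb P[Y_j^2>K^2v]\le2ne^{-v}$ and $\mathbb Ee^{|X^{(j)}|^2/K^2}\le2^n$. Consequently,

$$\|Y_j\|_q\le C\sqrt{L+q},\qquad \big\||X^{(j)}|\big\|_q\le C\sqrt{n+q}\qquad(q\ge1). \tag{17}$$

For any symmetric population, changing the sign of $X_i^{(1)}$ changes the sign of $D_i$ and leaves the other summands unchanged. Hence

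$$\mathbb E\Delta E=0,\qquad \operatorname{var}[\Delta E]=n\,\mathbb ED_1^2. \tag{18}$$

The next lemma takes the place of the noise model. Its second part shows that the errors of the two factors cannot cancel, whatever the scales are.

**Lemma 2.** Put $\mu(s_1,s_2)=\min\{1,\max(s_1,s_2)\}$.

1. We have $|D(x_1,x_2;s_1,s_2)|\le3\mu(1+|x_1|)(1+|x_2|)\le3\mu(2+x_1^2+x_2^2)$.
2. Let $\zeta_1,\zeta_2$ be independent. Suppose that $\mathbb E\zeta_1^2\le h^2$ and that $\zeta_1$ has a density bounded by $B/h$. Then
$$\mathbb E|D(\zeta_1,\zeta_2;s_1,s_2)|\ge\frac{\min(s_1,h)}{96B}\,\mathbb E|\zeta_2|.$$
3. For a $K$-regular population, $c\mu^2\le V(s_1,s_2)\le C\mu^2$.

*Proof.* Write

$$D=e_{s_1}(x_1)x_2+Q_{s_1}(x_1)e_{s_2}(x_2). \tag{19}$$

By (1), $|e_s(x)|\le\min(1,s)(1+|x|)$ and $|Q_s(x)|\le2|x|$. This proves part 1.

For part 2, fix $\zeta_2=x_2\ne0$ and put $b=\min(s_1,h)$. On each rounding cell, $D$ is an affine function of $x_1$ with slope $x_2$. So $|D|\le\varepsilon|x_2|$ on a subset of the cell of length at most $2\varepsilon$. The interval $[-2h,2h]$ meets at most $4h/s_1+2\le6h/b$ cells. Together with Chebyshev's inequality, this gives

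$$\mathbb P\big[|D|\le\varepsilon|x_2|\big]\le\frac14+\frac{12B\varepsilon}b.$$

Take $\varepsilon=b/(48B)$ and average over $x_2$.

The upper bound in part 3 follows from part 1. For the lower bound, apply part 2 to each factor with $h=1$ and $B=K$, and note that $\mathbb E|\xi|\ge c$ because the density is bounded. ∎

We use the following known coupling result.

**Lemma 3 ([8]; see also [9, Theorem 1]).** Let $\zeta_1,\dots,\zeta_m$ be i.i.d. and centered, with unit variance and $\kappa\,\mathbb E[|\zeta_1|^3e^{\kappa|\zeta_1|}]\le1$ for some $\kappa>0$. Their sum can be coupled with a standard normal $G$ so that

$$\mathbb E\exp\Big(c_1\kappa\Big|\sum_i\zeta_i-\sqrt m\,G\Big|\Big)\le1+\kappa\sqrt m,$$

where $c_1>0$ is an absolute constant.

Among all couplings of two real random variables, the monotone (quantile) coupling minimizes the expectation of every nonnegative convex function of their difference [10]. Lemma 3 therefore holds for the monotone coupling.

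The next estimate is a standard property of Rademacher sums [11]. We include a proof.

**Lemma 4.** If $\zeta_1,\dots,\zeta_m$ are i.i.d. and symmetric, $b\in\mathbb R$ and $q\ge1$, then

$$\Big\|b+\sum_i\zeta_i\Big\|_q\ge c\sqrt{m\min(m,q)}\;\mathbb E|\zeta_1|.$$

*Proof.* By symmetry and convexity, dropping $b$ or any summands does not increase the norm. Form $k=\lfloor\min(m,q)\rfloor$ groups of $\lfloor m/k\rfloor$ summands each. By the Jensen and Khintchine inequalities, each group sum has mean absolute value $A\ge c\sqrt{m/k}\,\mathbb E|\zeta_1|$.

Write each group sum as its absolute value times an independent sign $\epsilon_i$. Jensen's inequality, conditional on the signs, bounds the norm below by $A\|\sum_{i\le k}\epsilon_i\|_q\ge Ak2^{-k/q}\ge Ak/2$. ∎

For the normal population, define $g$ by $\bar F(\sqrt{g(v)})=e^{-v}$, $v\ge0$. The squared maximum of a block of size $n$ is then $g(T_n)$, where $T_n$ is the maximum of $n$ independent standard exponential variables.

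**Lemma 5.** The following statements hold.

1. $2g/(1+g)\le g'\le2$. In particular, $g(v)\le2v$, and $g(v)\sim2v$ as $v\to\infty$.
2. $e^{-v}/2\le\mathbb P[T_n\ge L+v]\le e^{-v}$ for $v\ge0$.
3. As $n\to\infty$, $\mathbb Eg(T_n)=g(L)+2\gamma+o(1)$, and $g(T_n)/(2L)\to1$ in mean square.
4. $\mathbb Eg(T_{n-1})\le2\ln n$ for $n\ge2$.

*Proof.* With $y=\sqrt g$ we have $g'=2y\bar\Phi(y)/\phi(y)$. Part 1 follows from the Mills ratio bounds $y/(1+y^2)\le\bar\Phi(y)/\phi(y)\le1/y$. The probability in part 2 equals $1-(1-e^{-v}/n)^n$, which lies in the stated range.

Recall that $\mathbb ET_n=\sum_{k\le n}1/k$ and $\operatorname{var}[T_n]=\sum_{k\le n}1/k^2$. So $T_n-L$ is bounded in mean square. By part 1, $g(T_n)-g(L)-2(T_n-L)$ tends to zero in probability, and its absolute value is at most $2|T_n-L|$. This proves part 3.

For part 4, the case $n=2$ reads $1\le2\ln2$. Let $n\ge3$. The function $2v-g(v)$ is nondecreasing, and $\mathbb Eg(T_2)=\mathbb E\max(\xi_1^2,\xi_2^2)=1+2/\pi$. Hence

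$$\mathbb E[2T_{n-1}-g(T_{n-1})]\ge3-(1+2/\pi)>2\gamma.$$

Since $\mathbb ET_{n-1}\le\ln n+\gamma$, the claim follows. ∎

### B. Proofs of the High-dimensional Bounds

Let $i_j$ be the almost surely unique position of the maximum in block $j$. Here $\mu$ stands for $\mu(S_1,S_2)$.

**Proof of Proposition 3.** Let $\mathcal F$ be the $\sigma$-field generated by $Y_1,Y_2,i_1,i_2$. Let $N$ be the set of indices other than $i_1,i_2$, so that $m=|N|\in\{n-2,n-1\}$.

Given $\mathcal F$, the entries $X_i^{(j)}$, $i\in N$, are independent and distributed as $\xi$ conditioned on $|\xi|\le Y_j$. This way of conditioning on the maximum is also used in [6] and [12]. The variables $D_i$, $i\in N$, are therefore conditionally i.i.d. and symmetric. They have no atoms, since $D$ is piecewise affine in $x_1$ with slope $x_2$.

Denote their conditional variance by $\mathcal V^\circ$, their sum by $\Sigma$, and the conditional distribution function of $\Sigma$ by $F_\Sigma$. Put

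$$G=\Phi^{-1}(F_\Sigma(\Sigma)).$$

Then $G$ is standard normal, independent of $\mathcal F$, and monotonically coupled with $\Sigma$ given $\mathcal F$. Define $R$ by the identity in (9).

Fix $u\ge0$ and put $w=L+u\ge1$. It suffices to show that $|R|\le Cw$ outside an event of probability $Ce^{-u}$, because the prefactor can be removed by shifting $u$. Let $c_0\le1/4$ be a small constant depending on $K$.

*Case 1: $w\le c_0n$.* Consider the $\mathcal F$-measurable event on which

$$Y_j^2\le2K^2w,\qquad \bar F(Y_j)\le w/n,\qquad j=1,2. \tag{20}$$

Since $\bar F(Y_j)$ is the minimum of $n$ independent uniform variables, (20) fails with probability at most $4ne^{-2w}+2e^{-w}\le6e^{-u}$. Fix maxima satisfying (20).

For an independent pair $\xi_1,\xi_2$, the event $A=\{|\xi_1|\le Y_1,\ |\xi_2|\le Y_2\}$ has probability $1-\varepsilon$, where $\varepsilon\le2w/n\le1/2$. With $D=D(\xi_1,\xi_2;S_1,S_2)$, Lemma 2 and the Cauchy–Schwarz inequality give

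$$|\mathcal V^\circ-\mathcal V|=\frac{\big|\varepsilon\mathcal V-\mathbb E[D^2;A^c]\big|}{1-\varepsilon}\le C\mathcal V\sqrt{w/n}. \tag{21}$$

Choose $c_0$ so small that the right side is at most $\mathcal V/2$.

By Lemma 2, $|D|/\sqrt{\mathcal V^\circ}\le C(2+\xi_1^2+\xi_2^2)$. Conditioning on $A$ at most doubles the expectation of a nonnegative variable. Thus the variables $D_i/\sqrt{\mathcal V^\circ}$, $i\in N$, satisfy the hypothesis of Lemma 3 with some $\kappa\in(0,1]$ depending only on $K$. By Markov's inequality,

$$\big|\Sigma-\sqrt{m\mathcal V^\circ}\,G\big|\le Cw\sqrt{\mathcal V}$$

outside an event of conditional probability at most $(1+\sqrt n)e^{-w}\le e^{-u}$.

Next, (21) gives $|\sqrt{m\mathcal V^\circ}-\sqrt{n\mathcal V}|\le C\sqrt{w\mathcal V}$. Also $|G|\le\sqrt{2w}$ outside an event of probability at most $e^{-w}$. Finally, each of the at most two summands omitted from $\Sigma$ is bounded by $3\mu(2+Y_1^2+Y_2^2)\le Cw\sqrt{\mathcal V}$. Adding these estimates gives $|R|\le Cw$.

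*Case 2: $w>c_0n$.* By Lemma 2,

$$|R|\le C\big(n+|X^{(1)}|^2+|X^{(2)}|^2\big)+\sqrt n\,|G|.$$

Since $\mathbb Ee^{(|X^{(1)}|^2+|X^{(2)}|^2)/K^2}\le4^n$, the right side is at most $C(n+u)\le Cw$ outside an event of probability $2e^{-u}$. ∎

**Proof of Proposition 4.** *Variance.* Let $\tilde S_j\le S_j$ be the scale computed without the first entry. Put

$$\tilde D=D(X_1^{(1)},X_1^{(2)};\tilde S_1,\tilde S_2),\qquad \tilde{\mathcal V}=V(\tilde S_1,\tilde S_2).$$

The first entries are independent of these scales, so $\mathbb E\tilde D^2=\mathbb E\tilde{\mathcal V}$. Hence

$$\mathbb ED_1^2-\mathbb E\mathcal V=\mathbb E\big[(D_1^2-\tilde D^2)-(\mathcal V-\tilde{\mathcal V})\big].$$

The integrand vanishes unless $i_1=1$ or $i_2=1$. By Lemma 2, its absolute value is at most $C\mu^2\prod_j(1+(X_1^{(j)})^2)$. The law of the data is invariant under permuting each block separately. The event $\{i_1=1\}$ therefore contributes at most

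$$\frac Cn\,\mathbb E[\mu^2W],\qquad W=(1+Y_1^2)\big(1+|X^{(2)}|^2/n\big).$$

The estimates preceding (17) give $\mathbb P[W>CL]\le2n^{-2}$. Since $\mu^2\le4(Y_1^2+Y_2^2)/\alpha^2$, Hölder's inequality and (17) give $\|\mu^2W\|_2\le CL^2/\alpha^2$. Also $\mathbb E\mu^2\ge\mathbb E\min(1,\xi^2)/\alpha^2\ge c/\alpha^2$. Therefore

$$\mathbb E[\mu^2W]\le CL\,\mathbb E\mu^2+\frac{CL^2}{n\alpha^2}\le CL\,\mathbb E\mathcal V.$$

The event $\{i_2=1\}$ is treated in the same way. Now (18) gives (10).

*Tails.* Put $w=2(u+L)$ and $z=t/\sqrt{n\mathcal V}$. By (9), there is $\eta=Cw/\sqrt n$ with $\mathbb P[|R|\ge\eta\sqrt n]\le e^{-w}$. Since $G$ is independent of $z$,

$$\mathbb E[2\bar\Phi(z+\eta)]-e^{-w}\le\mathbb P[|\Delta E|\ge t]\le\mathbb E[2\bar\Phi(z-\eta)]+e^{-w}.$$

Let $z_0=\sqrt{2w}+\eta$. If $z>z_0$, then $2\bar\Phi(z)\le2\bar\Phi(z-\eta)\le e^{-w}$. If $z\le z_0$, the inequality $\phi(x)/\bar\Phi(x)\le1+\max(x,0)$ shows that $\bar\Phi(z\pm\eta)/\bar\Phi(z)\in[e^{-\varepsilon},e^\varepsilon]$, where

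$$\varepsilon=\eta(1+z_0+\eta)\le Cw^{3/2}/\sqrt n.$$

Here we used $w\le n$. It follows that

$$e^{-\varepsilon}\Psi(t)-2e^{-w}\le\mathbb P[|\Delta E|\ge t]\le e^\varepsilon\Psi(t)+2e^{-w}.$$

If the constant $c$ in the statement is small enough, then $\varepsilon\le w/2$. In that case $2e^{-w}\le(2/n)e^{-\varepsilon}\Psi(t)$, and (11) follows. ∎

**Proof of Proposition 5.** By (18) and (2),

$$\operatorname{var}[\Delta E]\le n\big(d_1+d_2+2|a_1a_2|\big), \tag{22}$$

where $d_j,a_j$ refer to $X_1^{(j)}$ and its quantized value.

We first show that, for fixed $s,y>0$,

$$\mathbb E[e_s(\xi)^2;|\xi|\le y]\le\frac{s^2}{12},\qquad \big|\mathbb E[Q_s(\xi)e_s(\xi);|\xi|\le y]\big|\le\frac{s^2}8. \tag{23}$$

By rescaling and averaging, it is enough to treat a standard normal $\xi$. The first bound then follows from Lemma 1. For the second, $e_s^2/2$ is absolutely continuous with derivative $e_s$. Integration by parts gives

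$$-\mathbb E[Q_s(\xi)e_s(\xi);|\xi|\le y]=\frac12\int_{-y}^y(3-x^2)e_s(x)^2\phi(x)\,dx-y\phi(y)e_s(y)^2.$$

By the first bound, this is at most $s^2/8$. It is at least $-s^2/32-s^2/16$, because $x^2-3\le x^4/12$, $e_s^2\le s^2/4$ and $y\phi(y)\le1/4$. This proves (23).

On the event $\{i_j\ne1\}$ the scale equals $\tilde S_j$. Condition on the other entries and apply (23), with $y$ equal to their largest absolute value. This event contributes at most $\mathbb E\tilde S_j^2/12\le\delta_j$ to $d_j$, and at most $\mathbb E\tilde S_j^2/8\le3\delta_j/2$ to $|a_j|$.

The event $\{i_j=1\}$ has probability $1/n$ and is independent of $Y_j$. On it, the error is at most $S_j/2$ and the quantized value is at most $\alpha_jS_j$ in absolute value. It contributes at most $3\delta_j/n$ to $d_j$, and at most $6\alpha_j\delta_j/n$ to $|a_j|$. Substitution in (22) gives (12).

For SBFP the event $\{i_j=1\}$ contributes nothing, which gives (13). The last assertion is part 4 of Lemma 5. ∎

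**Proof of Proposition 6.** *Upper bound.* Let $e^{(j)}$ be the vector of rounding errors of block $j$. By (19) and (1),

$$\Delta E=\sum_ie_i^{(1)}X_i^{(2)}+\sum_i\theta_iX_i^{(1)}e_i^{(2)},$$

where the $\theta_i\in[0,2]$ depend only on the absolute values of the first block.

Given $X^{(1)}$, the first sum is normal with variance $|e^{(1)}|^2$. For the second sum we use the contraction principle [13, Theorem 4.4]: multiplying the coefficients of a Rademacher sum by numbers in $[-1,1]$ does not increase its $L^q$ norm. Applied to the signs of $X^{(1)}$, it bounds the norm of that sum by $2\|\sum_iX_i^{(1)}e_i^{(2)}\|_q$. Thus

$$\|\Delta E\|_q\le C\sqrt q\,\max_j\big\||e^{(j)}|\big\|_q.$$

By (1), $|e^{(j)}|\le\min\{\sqrt n\,Y_j/\alpha,\ |X^{(j)}|\}$. Now apply (17).

*Lower bound.* By symmetry, assume $\alpha_1=\alpha$. Put $k=\lfloor n/2\rfloor$.

First let $q\le k$, so that $n-2\ge n/2\ge q$. By Lemma 5, the event $\{Y_1^2\ge g(L+q),\ Y_2\ge1\}$ has probability at least $ce^{-q}$. On it, $Y_1\ge1$ and $S_1\ge c\sqrt{L+q}/\alpha$.

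Condition on $\mathcal F$ and on all entries in positions $i_1,i_2$. The remaining entries are independent normal variables truncated at levels at least $1$. Their densities and second moments are at most $1$, and their mean absolute values are at least $c$. Lemmas 2 and 4 give

$$\|\Delta E\|_q\ge c\sqrt{nq}\,\min\{1,\sqrt{L+q}/\alpha\}\ge cM(q).$$

Now let $q>k$, and put $h=\sqrt{q/k}\in[1,\sqrt q]$. The event $\{|X_n^{(1)}|\ge\sqrt q,\ |X_n^{(2)}|\ge\sqrt q\}$ has probability at least $e^{-Cq}$. On this event, fix all entries with indices above $k$.

While the other $2k$ entries stay in $[-h,h]$, the scales do not depend on them, and $S_1\ge\sqrt q/\alpha$. On this cube, their joint density is at least $(2h\phi(h))^{2k}\ge e^{-2q}$ times the uniform density. Applying Lemmas 2 and 4 to uniform entries gives

$$\|\Delta E\|_q\ge c\,kh\min\{h,\sqrt q/\alpha\}=c\,q\min\{1,\sqrt k/\alpha\}\ge cM(q).$$

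The last step uses $L\le n\le3k<3q$. This proves (14).

The first bound in (15) is Markov's inequality. The second is the Paley–Zygmund inequality for $|\Delta E|^q$, combined with (14) and $M(2q)\le2M(q)$. ∎

### C. Proofs of the Asymptotic Results

The population is now normal. By (17) and Lemma 5, $\mathbb E(S_1^2+S_2^2)^2\le CL^2/\alpha^4$ and $\mathbb E[S_1^2+S_2^2]\ge cL/\alpha^2$. Combining (4) and (10), we obtain for all scale rules

$$\operatorname{var}[\Delta E]=\frac n{12}\,\mathbb E[S_1^2+S_2^2]\Big(1+O\Big(\frac Ln+\frac L{\alpha^2}\Big)\Big). \tag{24}$$

**Lemma 6.** For arbitrary scale rules and $t>0$, put

$$U(v_1,v_2)=\frac1{12}\sum_{j=1}^2r_j\Big(\sqrt{g(L+v_j)}\Big)^2,\qquad I=\inf_{v_1,v_2\ge0}\Big\{v_1+v_2+\frac{t^2}{2nU(v_1,v_2)}\Big\}.$$

If $I\to\infty$ and $I+L=o(\min(n,\alpha^2))$, then $-\ln\mathbb P[|\Delta E|\ge t]\sim I$.

*Proof.* We have $(I+L)^{3/2}/\sqrt n=o(I)$. By (11), it therefore suffices to show that $-\ln\Psi(t)\sim I$.

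Write $Y_j^2=g(T^{(j)})$. If both $T^{(j)}\le L+I+3$, then $S_j^2\le8(L+I+3)/\alpha^2=o(1)$. By (4), uniformly on this event,

$$\mathcal V=(1+o(1))(S_1^2+S_2^2)/12. \tag{25}$$

Put $w_j=\max(T^{(j)}-L,0)$, and suppose that $\sqrt{n\mathcal V}\,|G|\ge t$. Either $w_1+w_2\ge I$, or (25) and the monotonicity of the rules give $\mathcal V\le(1+o(1))U(w_1,w_2)$. In both cases

$$w_1+w_2+G^2/2\ge(1-o(1))I.$$

The three summands are independent, and each is stochastically dominated by a standard exponential variable. Hence $\Psi(t)\le e^{-(1-o(1))I}$.

Conversely, choose $v_1,v_2$ at which the expression defining $I$ is at most $I+1$. By Lemma 5, the independent events $\{L+v_j\le T^{(j)}\le L+v_j+2\}$ have probabilities at least $e^{-v_j}/3$. On their intersection, (25) gives $\mathcal V\ge(1-o(1))U(v_1,v_2)$. Since $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$, we get $\Psi(t)\ge e^{-(1+o(1))I}$. ∎

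**Proof of Proposition 1.** Formula (5) follows from (24) and $\mathbb EY_j^2\sim2L$. By Lemma 5, uniformly in $v_1,v_2\ge0$,

$$U(v_1,v_2)\sim\frac16\sum_j\frac{L+v_j}{\alpha_j^2}.$$

For a given $v=v_1+v_2$, the right side is largest when all of $v$ is assigned to the block of lower precision. With $t^2=x^2\operatorname{var}[\Delta E_s]$, this gives

$$I\sim\min_{v\ge0}\Big\{v+\frac{x^2}{2(1+2v/x_*^2)}\Big\}=H(x).$$

The minimum is attained at $1+2v/x_*^2=\max(1,x/x_*)$. Lemma 6 yields (6). ∎

**Proof of Proposition 2.** By Lemma 5, $Y_j\in(\tau/2,2\tau]$ with probability tending to one. On this event, $(\alpha S_j/\tau)^2$ equals $1$ if $Y_j\le\tau$ and equals $4$ otherwise. These variables are uniformly integrable, since they are at most $4Y_j^2/L$. Moreover,

$$\mathbb P[Y_j\le\tau]=(1-\lambda/n)^n=e^{-\lambda}+O(1/n).$$

So (24) gives (7).

For a breakpoint $\theta$, we have $\alpha r(y)\ge\theta$ exactly when $y>\theta/2$. The infimum of the $v\ge0$ with $\sqrt{g(L+v)}>\theta/2$ is $J(\theta)$. Thus $I=I_b(t)$ in Lemma 6, which proves (8). ∎

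**Proof of Proposition 7.** All estimates below are uniform over the stated range of $n$. On that range $\tau^2/4\le g(L)\le\tau^2$. Put $\lambda=n\bar F(\tau)\le1$. Let $Y$ be a block maximum and let $\bar Y$ be the smallest breakpoint not less than $Y$. By (24),

$$\rho(n)=\big(1+o(\tau^{-2})\big)\,\mathbb E\bar Y^2/\mathbb EY^2.$$

Suppose first that $g(L)\le(3\tau/4)^2$. Since $\mathbb P[Y>\tau/2]\ge1-1/e$, Lemma 5 gives

$$\rho(n)\ge\tfrac{16}9(1-1/e)-o(1)>1.1. \tag{26}$$

Suppose now that $g(L)>(3\tau/4)^2$. Then

$$\mathbb P[Y\le\tau/2]\le\exp\big(-\bar F(\tau/2)/\bar F(3\tau/4)\big)=o(\tau^{-2}),$$

and, because $n\le1/\bar F(\tau)$,

$$\mathbb E[\bar Y^2;Y>2\tau]\le4n\,\mathbb E[\xi^2;|\xi|>2\tau]=o(1).$$

Hence $\mathbb E\bar Y^2=\tau^2(4-3e^{-\lambda})+o(1)$.

Since $\tau^2=g(L+\ln(1/\lambda))$, parts 1 and 3 of Lemma 5 give

$$A:=\tau^2-\mathbb EY^2=\beta\ln(1/\lambda)-2\gamma+o(1),\qquad 2-C\tau^{-2}\le\beta\le2.$$

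Therefore

$$\tau^2\ln\rho(n)=\tau^2\ln(4-3e^{-\lambda})-\tau^2\ln(1-A/\tau^2)+o(1).$$

Write $\lambda=2z/(3\tau^2)$, and put $\Gamma=\tau^2\ln\rho(n)-2\ln(3\tau^2/2)+2\gamma$. By concavity, $\ln(4-3e^{-\lambda})\ge\lambda$ on $[0,1]$. Also $-\ln(1-y)\ge y$ for $y<1$. These inequalities give

$$\Gamma\ge\tfrac23z-\beta\ln z-o(1). \tag{27}$$

For $z$ in a compact subset of $(0,\infty)$, we have $A=O(\ln\tau)$, and Taylor expansion gives

$$\Gamma=2z-2\ln z+o(1). \tag{28}$$

Consecutive values of $n$ change $z$ by $o(1)$. So some admissible $n$ has $z=1+o(1)$, and for it $g(L)=\tau^2-O(\ln\tau)$. By (28), this choice has $\Gamma\to2$ and $\rho(n)\to1$.

A minimizer therefore cannot fall under (26), and (27) confines its value of $z$ to a compact subset of $(0,\infty)$. The function $z-\ln z$ has its unique minimum at $1$. Hence (28) forces $z\to1$ and $\Gamma\to2$ at the minimizer. Since $\bar F=2\bar\Phi$, these two limits give (16). ∎
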